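# Accurate Implies Stable: Lipschitz-Preserving Approximation by Neural Operators at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can approximate a Lipschitz map well and still be arbitrarily sensitive to its input. Known constructions that control this sensitivity either give no size bound or have the size required by a worst-case target. This paper asks whether stability forces such a cost and shows that it does not. Every ReLU network that uniformly approximates an $L$-Lipschitz map on a cube can be converted into a globally $(1+\eta)L$-Lipschitz network, with polynomial losses in size and accuracy. The same holds for neural operators whose target is Lipschitz only on a Hölder ball, for every $L^p$ input norm and every Banach output space. The proof uses a new, almost nonexpansive map from $L^p$ into a Hölder ball that fixes a smaller ball. If the target is Lipschitz only on a subset of the ball and $p<2$, then stable approximants need not exist. For Hilbert outputs, we determine the exact rate at which their Lipschitz constants must diverge.

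## 1 Introduction

Stability is a basic requirement for a learned surrogate. Approximation theorems for neural operators control the error on a class of smooth inputs. In use, the inputs carry measurement noise or adversarial perturbations, which are small in an $L^p$ norm but are not smooth. One therefore wants an approximant $\Psi$ of a target $\mathcal G$ to satisfy

$$\|\Psi(u)-\Psi(v)\|\le(1+\eta)L\,\|u-v\|_{L^p}\quad\text{for all }u,v\in L^p,$$

where $L$ is the Lipschitz constant of $\mathcal G$ on smooth inputs.

This raises two questions. *Do such approximants exist? If so, must they be much larger than unconstrained ones?* Existence is unclear because Lipschitz maps between Banach spaces generally have no Lipschitz extensions. The size question arises already for scalar functions on a Euclidean cube, because a small, accurate network may oscillate at arbitrarily fine scales. To our knowledge, both questions have remained open. We answer them for uniform approximation on cubes and Hölder balls.

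**Contributions.** We prove the following results.

- **Stabilization of networks.** Any accurate ReLU network can be replaced by one with almost the Lipschitz constant of the target, at polynomial cost. Nothing is assumed about the depth, weights, or Lipschitz constant of the given network.
- **Stabilization of neural operators.** The same holds for operators on Hölder balls, for all $1\le p\le\infty$ and all Banach output spaces. Stable universal approximation follows, and algebraic approximation rates remain algebraic under the stability constraint.
- **An almost nonexpansive retraction.** We construct a $(1+\eta)$-Lipschitz map on $L^p$ that fixes the unit Hölder ball and takes values in a larger one.
- **A sharp obstruction on thin sets.** For $p<2$, Hilbert outputs, and arbitrary subsets of a $C^s$ ball in dimension $d$, the worst-case Lipschitz constant needed for accuracy $\varepsilon$ has order $\varepsilon^{-(d/s)(1/p-1/2)}$.

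**Significance and related work.** Our results apply to each target individually. Any structure that makes a target easy to approximate also makes it easy to approximate stably. This is the main difference from the following lines of work.

*The cost of robustness.* Nakkiran [21] proposed that robust models may have to be much more complex than accurate ones. Bubeck and Sellke [2] proved that Lipschitz interpolation of noisy data costs a factor of the dimension. Li et al. [18] obtained exponential lower bounds for robust classification. In these results, the unconstrained model only has to be accurate on the data. We show that superpolynomial gaps disappear when high accuracy is available on a whole cube or ball.

*Lipschitz networks.* Density theorems for scalar Lipschitz functions appear in [1, 6]. Hong and Kratsios [12] and Gao et al. [9] give quantitative constructions with controlled regularity. Their sizes are those of the worst case, which is exponential in the dimension. Cohen et al. [3] study stable approximation of whole model classes. Liu and Shen [19] study stable recovery of compact sets for operator learning. Furuya, Korolev, and Yaguchi [8] use $1$-Lipschitz encoder–decoder architectures in Hilbert spaces.

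*Extension of operators.* We follow the scheme of extending a stable operator and then approximating the extension, as in de Hoop et al. [4] and Tsimpos et al. [24]. The former work extends in Hilbert spaces. The latter treats $L^1$ and supremum norms with Dugundji's theorem, which retains only continuity. Lipschitz retractions onto specially constructed compact convex sets appear in [10, 11]. We need a retraction adapted to a prescribed smoothness class, with constant close to one and an efficient implementation.

**Organization.** Section 2 fixes the setting, and Section 3 states the main results. Section 4 constructs the retraction. Section 5 discusses limitations. All proofs are in the appendices.

## 2 Formulation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and write $L^p=L^p(\mathbb T^d)$ for $1\le p\le\infty$. Fix a noninteger $s>0$ and define the Hölder balls

$$\mathcal B_\rho:=\{u\in C^s(\mathbb T^d):\|u\|_{C^s}\le\rho\}.$$

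The Hölder norm is the usual one and dominates the supremum norm. We equip $\mathbb R^n$ with the normalized norm $\|x\|_p:=(n^{-1}\sum_i|x_i|^p)^{1/p}$, or the maximum norm if $p=\infty$. Thus $\|x\|_p\le\|x\|_\infty\le n\|x\|_p$.

Throughout, $Y$ is a real Banach space. For $K\subset L^p$, an operator $\mathcal G\colon K\to Y$ is *$L$-Lipschitz* if

$$\|\mathcal G(u)-\mathcal G(v)\|_Y\le L\|u-v\|_{L^p}\quad\text{for all }u,v\in K.$$

The symbol $\operatorname{Lip}$ always denotes the Lipschitz constant on the *whole* input space, $L^p$ or $\mathbb R^n$.

**Example 2.1 (Darcy flow).** Fix a smooth, mean-zero $f$. Let $\mathcal G(u)$ be the mean-zero solution $v$ of $-\nabla\cdot(e^u\nabla v)=f$. Two solutions satisfy

$$-\nabla\cdot\big(e^u\nabla(v-v')\big)=\nabla\cdot\big((e^u-e^{u'})\nabla v'\big).$$

On $\mathcal B_\rho$, Schauder estimates bound $\|\nabla v'\|_{L^\infty}$. Calderón–Zygmund estimates then show that $\mathcal G$ is Lipschitz from $L^p$ to $W^{1,p}$ for $1<p<\infty$. Both estimates use the regularity of the coefficients, so they give no bound for rough perturbations.

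## 3 Main results

We define the architectures in Section 3.1 and treat finite dimensions in Section 3.2. Section 3.3 gives the result for operators, and Section 3.4 shows what happens on smaller domains.

### 3.1 Neural operators

**Definition 3.1 (Network).** A *network* is a directed acyclic graph in which each non-input node computes an affine function of its predecessors, possibly followed by $t\mapsto t_+$. Its *size* is the number of nodes plus the number of edges. A *$Y$-valued network with $m$ outputs* is a map $x\mapsto\sum_{l=1}^m\Phi_l(x)y_l$, where $(\Phi_1,\dots,\Phi_m)$ is computed by a network. The fixed vectors $y_l\in Y$ form its *decoder*.

**Definition 3.2 (Neural operator).** A *neural operator* is a map

$$\Psi(u)=\Phi\big(\nu_1(u),\dots,\nu_n(u)\big),$$

where $\Phi$ is a $Y$-valued network and the $\nu_i$ are linear functionals. Its size is that of $\Phi$.

This encoder–decoder form includes DeepONet [20], PCA-based architectures, and discretized Fourier neural operators, all with ReLU activation. The operator to be stabilized may use any linear functionals on $C^s$, including point evaluations. The operators that we construct use functionals that are bounded on $L^p$.

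### 3.2 Stabilization in finite dimensions

**Theorem 3.3 (Stabilization of networks).** *Let $\delta\in(0,1/2]$ and $\eta\in(0,1]$. Let $g\colon[-1,1]^n\to Y$ be $L$-Lipschitz for $\|\cdot\|_p$. Suppose that a $Y$-valued network $\Phi$ of size $S$ with $m$ outputs satisfies $\sup_{[-1,1]^n}\|\Phi-g\|_Y\le L\delta$. Then there is a network $F$ with the same decoder such that*

$$\operatorname{Lip}(F)\le(1+\eta)L,\qquad \sup_{[-1,1]^n}\|F-g\|_Y\le\frac{9nL\delta}{\eta},$$

*and, for an absolute constant $C$,*

$$\operatorname{size}(F)\le C\,n^{10}\eta^{-2}\log^2\!\Big(\frac{2nm}{\eta\delta}\Big)\,m^2S.$$

Randomized smoothing [5] gives the right Lipschitz constant in expectation. However, an average of polynomially many translates of $\Phi$ can retain enormous slopes. We therefore first evaluate $\Phi$ only on $n+1$ shifted grids and interpolate, which reduces all slopes to $O(n^3L)$. Polynomially many translates then suffice at every point simultaneously. Shifted grids go back to Kolmogorov [16], and related devices are used to avoid rounding errors in ReLU circuits [7].

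The constant $L$ itself is also attainable. Take $\eta=\varepsilon$ and $\delta=\varepsilon^2/n$, and replace $F$ by $F(0)+(F-F(0))/(1+\varepsilon)$. The result is $L$-Lipschitz and has error at most $10L\varepsilon$. Hence a family of $1$-Lipschitz maps has approximants of size $\operatorname{poly}(n,1/\varepsilon)$ if and only if it has $1$-Lipschitz approximants of such size.

### 3.3 Stabilization on Hölder balls

Our central result transfers Theorem 3.3 to function spaces.

**Theorem 3.4 (Stabilization of neural operators).** *Fix $d,s,p$ and $\eta\in(0,1]$. There are constants $\rho$ and $C$, depending only on these parameters, with the following property. Let $\mathcal G\colon\mathcal B_\rho\to Y$ be $L$-Lipschitz and let $\varepsilon\in(0,1/2]$. Suppose that a neural operator $\Psi$ of size $S$ with $m$ outputs satisfies*

$$\sup_{u\in\mathcal B_\rho}\|\Psi(u)-\mathcal G(u)\|_Y\le L\varepsilon^{1+d/s}.$$

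*Then there is a neural operator $\widetilde\Psi\colon L^p\to Y$ with the same decoder such that*

$$\operatorname{Lip}(\widetilde\Psi)\le(1+\eta)L,\qquad \sup_{u\in\mathcal B_1}\|\widetilde\Psi(u)-\mathcal G(u)\|_Y\le CL\varepsilon,\qquad \operatorname{size}(\widetilde\Psi)\le C\varepsilon^{-C}m^3S.$$

Other radii follow by rescaling. The proof composes $\mathcal G$ with the retraction of Section 4 and restricts the result to a space of dimension $O(\varepsilon^{-d/s})$. The network that emulates the retraction need only be accurate, since Theorem 3.3 stabilizes the entire composition.

**Corollary 3.5 (Stable universality and stable rates).** *Let $\rho$ and $\mathcal G$ be as in Theorem 3.4.*

1. *For every $\varepsilon>0$, there is a neural operator with error at most $\varepsilon$ on $\mathcal B_1$ and Lipschitz constant at most $(1+\eta)L$ on $L^p$.*
2. *Suppose that $\mathcal G$ can be approximated on $\mathcal B_\rho$ to every accuracy $\delta$ with size polynomial in $1/\delta$. Then the operators in part 1 can be chosen with size polynomial in $1/\varepsilon$.*

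### 3.4 Thin sets

One might hope to assume stability only on the compact set where accuracy is wanted, as universal approximation theorems do with continuity. The next theorem shows that this fails, even for the identity map.

**Theorem 3.6 (Sharp loss of stability).** *Let $1\le p<2$ and $\mu:=\frac ds\big(\frac1p-\frac12\big)$. There are $c,C>0$, depending only on $d,s,p$, such that the following hold.*

1. *Let $K\subset\mathcal B_1$, let $Y$ be a Hilbert space, and let $\mathcal G\colon K\to Y$ be $1$-Lipschitz. For every $\varepsilon\in(0,1]$, some neural operator has error at most $\varepsilon$ on $K$ and Lipschitz constant at most $C\varepsilon^{-\mu}$.*
2. *There is a compact $K\subset\mathcal B_1$ on which the identity is Lipschitz from $L^p$ to $L^2$, and which has the following property. For $0<\varepsilon\le c$, every map $\Psi\colon L^p\to L^2$ with $\sup_{u\in K}\|\Psi(u)-u\|_{L^2}\le\varepsilon$ satisfies $\operatorname{Lip}(\Psi)\ge c\varepsilon^{-\mu}$.*

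The lower bound holds for every architecture. It adapts a classical obstruction to Lipschitz extension, namely Euclidean subspaces of $\ell_1^n$ [13, 14]. We clip such subspaces to fit them into a Hölder ball and apply the divergence theorem.

## 4 Retraction into Hölder balls

This section constructs the map that makes Theorem 3.4 possible. Section 4.1 gives its definition and stability, and Section 4.2 discretizes it.

### 4.1 Construction and stability

We regard functions on $\mathbb T^d$ as periodic functions on $\mathbb R^d$ and write $\varphi_t:=t^{-d}\varphi(\cdot/t)$. The following kernel is a smooth version of the de la Vallée Poussin kernel.

**Lemma 4.1 (Kernel).** *For every $\eta>0$, there is a real, even Schwartz function $\varphi$ with $\|\varphi\|_{L^1(\mathbb R^d)}\le1+\eta$ whose Fourier transform has compact support and equals one near the origin.*

Fix $\eta\in(0,1]$ and take $\varphi$ with tolerance $\eta/2$. For a parameter $N\ge1$ and for $j\ge0$, set

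$$b:=e^{2N/s},\qquad \ell_j:=b^{1-j},\qquad P_ju:=\varphi_{\ell_{j+1}}*u,\qquad \Delta_j:=P_j-P_{j-1},$$

with $P_{-1}:=0$. All moments of $\varphi$ of positive order vanish. Taylor's theorem therefore gives a constant $A=A(d,s,\varphi)$ such that

$$\|u-\varphi_t*u\|_{L^\infty}\le At^s\quad\text{and}\quad\|\Delta_ju\|_{L^\infty}\le r_j:=A\ell_j^s\qquad\text{for }u\in\mathcal B_1.\tag{1}$$

Let $w$ be the probability density on $\mathbb R^d$ proportional to $(1+|x|^2)^{-d}$. For $u\in L^p$, we measure the violation of (1) by

$$e_j:=\Big(\frac{|\Delta_ju|}{r_j}-1\Big)_+,\qquad z_j:=(w_{\ell_j}*e_j^p)^{1/p},\qquad Z_j:=\sum_{i=0}^je^{N(j-i)}z_i.$$

For $p=\infty$, we set $z_j:=\|e_j\|_{L^\infty}$.

Fix a smooth, nonincreasing $\theta$ with $\theta=1$ on $[-\infty,0]$, $\theta=0$ on $[1,\infty)$, and $|\theta'|\le2$. Define

$$\mathcal Ru:=\sum_{j\ge0}\chi_j\,\Delta_ju,\qquad \chi_j:=\theta\big(N^{-1}\log Z_j\big).\tag{2}$$

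**Theorem 4.2 (Almost nonexpansive retraction).** *For sufficiently large $N$, there is $\rho_0\ge1$ such that*

$$\mathcal R(L^p)\subset\mathcal B_{\rho_0},\qquad \mathcal Ru=u\ \text{ for }u\in\mathcal B_1,\qquad \operatorname{Lip}(\mathcal R\colon L^p\to L^p)\le1+\eta.$$

Formula (2) is a kernel smoother with a locally selected bandwidth, in the spirit of Lepski's method [17]. The difficulty is that a perturbation can affect the cutoffs at arbitrarily many scales. The factors $e^{N(j-i)}$ prevent this. They amplify a violation from one scale to the next, so that at each point at most one cutoff is in transition. The logarithm makes the cost of that transition $O(1/N)$.

### 4.2 Discretization

The next lemma passes to finite dimensions with almost no loss in the Lipschitz constant.

**Lemma 4.3 (Sampling).** *For $\eta\in(0,1]$ and $n=k^d$ with $k\in\mathbb N$, there are linear maps $\mathcal E\colon L^p\to\mathbb R^n$ and $\mathcal D\colon\mathbb R^n\to L^p$ of norm at most $1+\eta$, simultaneously for all $p$, such that*

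$$\sup_{u\in\mathcal B_1}\|u-\mathcal D\mathcal Eu\|_{L^\infty}\le Cn^{-s/d}.$$

An unstable neural operator can be trusted only on the ball where it is accurate. The emulation of $\mathcal R$ must therefore land exactly in such a ball.

**Lemma 4.4 (Emulation).** *For $\delta\in(0,1/2]$, there is a $C^s$-valued network $\Xi$ of size at most $C(n/\delta)^C$ such that, for every $x\in[-1,1]^n$,*

$$\Xi(x)\in\mathcal B_{2\rho_0}\quad\text{and}\quad\|\Xi(x)-\mathcal R(2\mathcal Dx)\|_{L^\infty}\le\delta.$$

## 5 Discussion

On cubes and Hölder balls, requiring an approximant to inherit the stability of its target changes its complexity only polynomially. On thinner sets, stability can be incompatible with accuracy.

These are approximation results. They bound the true Lipschitz constant rather than a product of layer norms, and they do not assert that training finds the stable network. The polynomial exponents have not been optimized.

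**Open questions** include:

1. *Accuracy loss.* What is the smallest factor that can replace $n$ in the error bound of Theorem 3.3 at polynomial size?
2. *Average-case accuracy.* Does stabilization remain possible when the given network is accurate only in mean square?
3. *Other smoothness classes.* Which Besov balls admit the retraction of Theorem 4.2, and how fast must $\rho_0$ grow as $\eta\to0$?

## A Notation and standard results

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,s,p,\eta$ and may change between lines. We write $\operatorname{clip}_T$ for coordinatewise clipping to $[-T,T]$. It is nonexpansive for every $\|\cdot\|_p$. Networks compute clipping, minima, and maxima exactly, with linear size.

We use the following standard facts.

**(A1) Folding and squaring [23, 25].** For $0<h\le1$ and $a\in\mathbb R$, a network of size $O(\log(2/h))$ computes $t\mapsto\operatorname{dist}(t,a+h\mathbb Z)$ on $[-1,1]$. A network of size $O(k)$ computes the piecewise linear interpolant of $t^2$ on $[-4,4]$ with knots in $2^{-k}\mathbb Z$.

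**(A2) Symmetrization and Massart's lemma [22, Ch. 26].** Let $\mathcal F$ be a countable class of functions bounded in absolute value by $B$. Suppose that it has at most $Q$ restrictions to any $M$ points. For i.i.d. $\xi_1,\dots,\xi_M$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1M\sum_{k=1}^Mf(\xi_k)-\mathbb Ef(\xi_1)\Big|\le2B\sqrt{\frac{2\log(2Q)}M}.$$

**(A3) Finite-dimensional geometry.** Any $H$ affine functions on $\mathbb R^n$ produce at most $(2H+1)^n$ sign vectors in $\{-,0,+\}^H$. The unit sphere of an $m$-dimensional normed space has a $1/4$-net with at most $9^m$ points. Such a space also has an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one.

**(A4) Kirszbraun's theorem [15].** A Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant.

**(A5) Kashin's theorem [14].** There is an absolute $\kappa\in(0,1)$ such that, for every even $n$, some subspace $W\subset\mathbb R^n$ of dimension $n/2$ satisfies $\|x\|_1\ge\kappa\|x\|_2$ for all $x\in W$.

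## B Proofs for Section 3: Main results

### B.1 Proof of Theorem 3.3

Constants in this proof are absolute. Rescale so that $L=1$. Extend $g$ to $\mathbb R^n$ as $g\circ\operatorname{clip}_1$, which is still $1$-Lipschitz. Let $Y_0$ be the span of the decoder, and put $\Lambda:=\log(2nm/(\eta\delta))$.

**Step 1. Interpolate on shifted grids.** Choose $h\in[\delta,2\delta]$ with $1/h\in\mathbb N$. Set $\tau:=h/(4(n+1))$ and $\Gamma_j:=4j\tau+h\mathbb Z$ for $j=0,\dots,n$. For $x\in[-1,1]^n$, define

$$\omega_j(x):=\min_{1\le i\le n}\min\Big\{1,\Big(\frac{\operatorname{dist}(x_i,\Gamma_j)}\tau-1\Big)_+\Big\},\qquad\lambda_j:=\max_{i\le j}\omega_i-\max_{i<j}\omega_i,$$

where the empty maximum is zero.

Each coordinate of $x$ lies at distance less than $2\tau$ from at most one $\Gamma_j$. There are $n$ coordinates and $n+1$ grids, so some $\omega_j(x)$ equals one. Hence $\sum_j\lambda_j=1$ and $0\le\lambda_j\le\omega_j$. Each $\lambda_j$ is $(2n/\tau)$-Lipschitz for $\|\cdot\|_p$.

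Let $\pi_j\colon\mathbb R\to\mathbb R$ equal $a+h/2$ on $[a+\tau,a+h-\tau]$ for each $a\in\Gamma_j$, and interpolate linearly in between. Then $|\pi_j(t)-t|\le h/2\le\delta$. Applying $\pi_j$ coordinatewise, set

$$\Phi^j(x):=\Phi\big(\operatorname{clip}_1\pi_j(x)\big),\qquad I(x):=\sum_{j=0}^n\lambda_j(x)\Phi^j(x).$$

Extend $\omega_j$, $\lambda_j$, $\Phi^j$, and $I$ to $\mathbb R^n$ by precomposing with $\operatorname{clip}_1$. Everywhere on $\mathbb R^n$, we have

$$\|\Phi^j-g\|_Y\le2\delta\quad\text{and}\quad\|I-g\|_Y\le2\delta.\tag{3}$$

Consider the hyperplanes $x_i=a$ and $x_i\pm x_l=a$, where $i<l$ and $a\in\tau\mathbb Z\cap[-2,2]$. There are $H\le Cn^3/\delta$ of them, and they include $x_i=\pm1$.

On an open cell of this arrangement, the one-variable functions defining the $\omega_j$ are affine and have a fixed order. So every $\lambda_j$ is affine on the cell. If some clipped coordinate lies within $\tau$ of $\Gamma_j$, then $\omega_j$ vanishes on the cell. Otherwise, $\pi_j$ is constant on it. Thus

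$$\text{on each open cell, either }\lambda_j\equiv0\text{ or }\Phi^j\text{ is constant.}\tag{4}$$

It follows that $I$ is continuous and is affine on each cell. Let $J(x)$ be its derivative, with $J:=0$ on the hyperplanes. Since $\sum_jD\lambda_j=0$, on the cells we have

$$J(x)v=\sum_j\big(D\lambda_j(x)v\big)\big(\Phi^j(x)-g(x)\big).$$

By (3), $\|J(x)\|\le(n+1)(2n/\tau)(2\delta)\le64n^3$.

**Step 2. Average over translates.** Let $\xi$ be uniform on the $\|\cdot\|_p$-ball $V$ of radius $\sigma:=6n\delta/\eta$. For $\|v\|_p\le2\sigma$,

$$V\cap(V+v)\supset\frac v2+\Big(1-\frac{\|v\|_p}{2\sigma}\Big)V.$$

The densities of $\xi$ and $\xi+v$ therefore differ by at most $n\|v\|_p/\sigma$ in $L^1$.

Write $I=g+(I-g)$ and use (3). The map $x\mapsto\mathbb EI(x+\xi)$ then has Lipschitz constant at most $1+2\delta n/\sigma=1+\eta/3$. It is continuously differentiable with derivative $\mathbb EJ(x+\xi)$. Hence

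$$\|\mathbb EJ(x+\xi)\|\le1+\eta/3\quad\text{for all }x.$$

Take independent copies $\xi_1,\dots,\xi_M$ of $\xi$. The tuple $(J(x+\xi_k))_{k\le M}$ is determined by the signs of $MH$ affine functions of $x$. By (A3), it takes at most $(2MH+1)^n$ values.

The norm of a linear map $T\colon\mathbb R^n\to Y_0$ is at most $2\max|y^*(Tv)|$, where $v$ and $y^*$ range over $1/4$-nets of the unit spheres of $\mathbb R^n$ and $Y_0^*$. So (A2) gives

$$\mathbb E\sup_{x\in\mathbb Q^n}\Big\|\frac1M\sum_kJ(x+\xi_k)-\mathbb EJ(x+\xi)\Big\|\le256n^3\sqrt{\frac{2\log\big(2\cdot9^{n+m}(2MH+1)^n\big)}M}.$$

The right side is at most $\eta/3$ for $M=\lceil Cn^7m\eta^{-2}\Lambda\rceil$. Fix a realization for which the supremum is at most $\eta/3$, and define

$$F_0(x):=\frac1M\sum_{k=1}^MI(x+\xi_k).$$

This map is continuous and piecewise affine, and each of its open cells contains a rational point. Therefore

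$$\operatorname{Lip}(F_0)\le1+2\eta/3\quad\text{and}\quad\sup\|F_0-g\|_Y\le2\delta+\sigma.$$

**Step 3. Implement the products.** Let $(y'_l)$ be an Auerbach basis of $Y_0$, and write $\Phi^j-\Phi(0)=\sum_lb_{jl}y'_l$. Then $|b_{jl}|\le1+2\delta\le2$, and

$$I=\Phi(0)+\sum_{j,l}\lambda_jb_{jl}\,y'_l.$$

Let $q$ interpolate $t^2/4$ as in (A1), and put $\operatorname{mult}(a,b):=q(a+b)-q(a-b)$. For $a\in[0,1]$ and $|b|\le2$, the error $\operatorname{mult}(a,b)-ab$ is $2^{-k}$-Lipschitz in $a$. It vanishes at $a=0$ because $q$ is even.

Let $\widetilde I$ be obtained from $I$ by replacing each product $\lambda_jb_{jl}$ with $\operatorname{mult}(\lambda_j,b_{jl})$. By (4) and continuity,

$$\operatorname{Lip}(\widetilde I-I)\le(n+1)m\,2^{-k}\frac{2n}\tau,\qquad\sup\|\widetilde I-I\|_Y\le(n+1)m\,2^{-k}.$$

For some $k=O(\Lambda)$, these are at most $\eta/3$ and $\delta$, respectively. The map $F:=M^{-1}\sum_{i}\widetilde I(\cdot+\xi_i)$ then has Lipschitz constant at most $1+\eta$. Its error is at most $3\delta+\sigma\le9n\delta/\eta$.

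**Step 4. Count the size.** The functions $\pi_j(t)-t$ and the one-variable functions in $\omega_j$ are $h$-periodic and piecewise linear, with knots in $\tau\mathbb Z$. They are linear combinations of the $4(n+1)$ periodic hats

$$\big(1-\operatorname{dist}(t,i\tau+h\mathbb Z)/\tau\big)_+.$$

By (A1), all weights $\lambda_j$ and all rounded inputs together cost $O(n^3\Lambda)$.

The $n+1$ copies of $\Phi$, the changes of basis, and the products cost $O(n(S+m^2+m\Lambda))$. Since $m\le S$, the network $\widetilde I$ has size $O(n^3\Lambda mS)$. Multiplying by $M$ gives the stated bound. ∎

### B.2 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Apply the results of Section 4 with $\eta_0:=\eta/8$, and set $\rho:=2\rho_0$. Put $n:=\lceil\varepsilon^{-1/s}\rceil^d$ and $\delta:=\varepsilon^{1+d/s}$. The map

$$g(x):=\mathcal G\big(\mathcal R(2\mathcal Dx)\big),\qquad x\in[-1,1]^n,$$

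is Lipschitz with constant $L':=2(1+\eta_0)^2L$.

Let $\Xi$ be as in Lemma 4.4, and set $\Phi:=\Psi\circ\Xi$. The functionals of $\Psi$ are linear, so their values at $\Xi(x)$ are linear in the outputs of $\Xi$. Thus $\Phi$ is a network with $m$ outputs and size at most $C\varepsilon^{-C}S$. Since $\Xi(x)\in\mathcal B_\rho$,

$$\|\Phi(x)-g(x)\|_Y\le\|\Psi(\Xi(x))-\mathcal G(\Xi(x))\|_Y+L\|\Xi(x)-\mathcal R(2\mathcal Dx)\|_{L^p}\le2L\delta\le L'\delta.$$

Theorem 3.3 gives a network $F$ with $\operatorname{Lip}(F)\le(1+\eta_0)L'$. Its error is at most $9nL'\delta/\eta_0\le CL\varepsilon$, and its size is at most $C\varepsilon^{-C}m^3S$. Define

$$\widetilde\Psi(u):=F(\mathcal Eu/2).\tag{5}$$

Then $\operatorname{Lip}(\widetilde\Psi)\le(1+\eta_0)^4L\le(1+\eta)L$.

For $u\in\mathcal B_1$, we have $\mathcal Eu/2\in[-1,1]^n$ and $\mathcal Ru=u$. Therefore

$$\|\widetilde\Psi(u)-\mathcal G(u)\|_Y\le CL\varepsilon+L\|\mathcal R(\mathcal D\mathcal Eu)-\mathcal Ru\|_{L^p}\le CL\varepsilon,$$

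by Theorem 4.2 and Lemma 4.3. ∎

*Proof of Corollary 3.5.* The preceding proof uses $\Psi$ only to produce a network close to $g$. Such a network always exists. Indeed, a partition of unity approximates the continuous map $g$ uniformly by a finite sum $\sum_lf_l(x)g(x_l)$ with continuous scalar $f_l$. The classical universal approximation theorem applies to each $f_l$. This proves part 1. Part 2 follows from Theorem 3.4 and $m\le S$. ∎

### B.3 Proof of Theorem 3.6

*Part 1.* Since $\|\cdot\|_{L^p}\le\|\cdot\|_{L^2}$, the map $\mathcal G$ is also $1$-Lipschitz for the $L^2$ norm. Extend it to $L^2$ by (A4), and apply Corollary 3.5 with input space $L^2$ and $\eta=1$.

The resulting operator has the form (5), with $n\le C\varepsilon^{-d/s}$, and $F$ is $C$-Lipschitz for $\|\cdot\|_2$. The claim follows from

$$\|\mathcal Eu\|_2\le n^{1/p-1/2}\|\mathcal Eu\|_p\le2n^{1/p-1/2}\|u\|_{L^p}.$$

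*Part 2.* We first work in finite dimensions and then combine scales.

**Step 1. Clip a Euclidean subspace.** Take $W$ and $\kappa$ from (A5). Put $T:=3/\kappa$ and

$$A_n:=\{\operatorname{clip}_Tx:x\in W,\ \|x\|_2\le1\}.$$

For $x,y$ in the unit ball of $W$, at most a fraction $2/T^2$ of the coordinates are clipped in either vector. By the Cauchy–Schwarz inequality,

$$\|\operatorname{clip}_Tx-\operatorname{clip}_Ty\|_1\ge\Big(\kappa-\frac{\sqrt2}T\Big)\|x-y\|_2\ge\frac\kappa2\|x-y\|_2.\tag{6}$$

Since clipping is nonexpansive, $\|z-z'\|_2\le(2/\kappa)\|z-z'\|_1$ for all $z,z'\in A_n$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|_2$. Taking $y=0$ in (6) shows that, on the unit sphere of $W$,

$$\langle\operatorname{clip}_Tx,x\rangle\ge\|\operatorname{clip}_Tx\|_2^2\ge\kappa^2/4.$$

**Step 2. Apply the divergence theorem.** Suppose that $F\colon(\mathbb R^n,\|\cdot\|_p)\to(\mathbb R^n,\|\cdot\|_2)$ is Lipschitz and that $\|F(z)-z\|_2\le\kappa^2/8$ on $A_n$. We claim that

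$$\operatorname{Lip}(F)\ge\frac{\kappa^2}{16}\,n^{1/p-1/2}.\tag{7}$$

Mollification does not increase the Lipschitz constant and changes $F$ by an arbitrarily small amount. We may therefore argue for smooth $F$ and pass to the limit.

Let $\Pi$ be the orthogonal projection onto $W$, and consider the vector field $X(x):=\Pi F(\operatorname{clip}_Tx)$ on $W$. On the unit sphere, $\langle X(x),x\rangle\ge\kappa^2/8$. By the divergence theorem, the average of $\operatorname{div}X$ over the unit ball is at least $(n/2)\kappa^2/8$.

Almost everywhere on $W$, we have $\operatorname{div}X=\operatorname{tr}(\Pi F'Q)$, where $Q$ is diagonal with entries in $\{0,1\}$. Each column of $F'$ has ordinary Euclidean length at most $n^{1/2-1/p}\operatorname{Lip}(F)$. Hence $\operatorname{div}X\le n^{3/2-1/p}\operatorname{Lip}(F)$, which proves (7).

**Step 3. Embed all scales in a Hölder ball.** Fix a nonzero smooth $\psi\colon\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$. Fix an even integer $\beta$ with $\beta^s\ge4$. For $l\ge1$, put $n_l:=\beta^{ld}$ and

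$$U_lz:=\sum_{i\in\{0,\dots,\beta^l-1\}^d}z_i\,\psi(\beta^l\cdot-i).$$

Then $\|U_lz\|_{L^q}=\|\psi\|_{L^q}\|z\|_q$ for all $q$, and $\|U_lz\|_{C^s}\le C\beta^{ls}\|z\|_\infty$.

Set $a_l:=c_0\beta^{-ls}$ and

$$K_l:=\{a_l(4T+U_lz):z\in A_{n_l}\},\qquad K:=\{0\}\cup\bigcup_{l\ge1}K_l.$$

The set $K$ is compact in $L^p$, and it lies in $\mathcal B_1$ when $c_0$ is small.

Within one $K_l$, the $L^1$ and $L^2$ distances are comparable by Step 1. If $u\in K_l$ and $v\in\{0\}\cup\bigcup_{l'>l}K_{l'}$, then $\frac74Ta_l\le u-v\le5Ta_l$ pointwise, so the distances are again comparable. Thus the identity is Lipschitz on $K$ from $L^p$ to $L^2$.

Given $\Psi$ and a small $\varepsilon$, choose the largest $l$ with $\varepsilon\le\kappa^2a_l\|\psi\|_{L^2}/8$. Then $n_l\ge c\varepsilon^{-d/s}$. Let $U_l^+\colon L^2\to\mathbb R^{n_l}$ be the least-squares inverse of $U_l$, which has norm $1/\|\psi\|_{L^2}$. The map

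$$F(z):=U_l^+\Big(a_l^{-1}\Psi\big(a_l(4T+U_lz)\big)-4T\Big)$$

satisfies the accuracy hypothesis of Step 2, and $\operatorname{Lip}(F)\le\operatorname{Lip}(\Psi)$. Inequality (7) completes the proof. ∎

## C Proofs for Section 4: Retraction into Hölder balls

### C.1 Proof of Lemma 4.1

Let $V_a$ be the centered Euclidean ball of radius $a$. The function $f:=|V_a|^{-1}\mathbf 1_{V_a}*\mathbf 1_{V_{a+2}}$ equals one on $V_2$. By the Cauchy–Schwarz inequality and Plancherel's theorem, its inverse Fourier transform has $L^1$ norm at most $(1+2/a)^{d/2}$.

Convolve $f$ with an even, smooth probability density supported in $V_1$, and call the result $\widehat\varphi$. It is smooth, compactly supported, and equal to one on $V_1$. The convolution multiplies the inverse transform by a function of modulus at most one. Taking $a$ large proves the lemma. ∎

### C.2 Proof of Theorem 4.2

In Steps 1–4, constants depend only on $d$, $s$, and $\varphi$. In particular, they do not depend on $N$.

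**Step 1. Count the scales in transition.** We have $w(x)\le(1+|x-y|)^{2d}w(y)$. Together with the definition of $Z_j$, this gives

$$Z_{j+1}\ge e^NZ_j,\qquad Z_j(x)\le\big(1+|x-y|/\ell_j\big)^{2d}Z_j(y).\tag{8}$$

Thus each $Z_j$ is either identically zero or everywhere positive. The cutoffs $\chi_j$ are nonincreasing in $j$, and the sets $\Omega_j:=\{0<\log Z_j<N\}$ are disjoint.

For $t\ge0$, put $\gamma(t):=2d\log(1+t)$ and

$$\mathcal J(y,t):=\{j\ge0:-\gamma(t)<\log Z_j(y)<N+\gamma(t)\}.$$

Let $B(y,r)$ denote the closed Euclidean ball. From (8) we obtain three facts.

- (a) The set $\mathcal J(y,t)$ has at most $2+2\gamma(t)/N$ elements.
- (b) If $j\notin\mathcal J(y,t)$, then $\chi_j$ is constant on $B(y,t\ell_j)$, and $\Omega_j$ misses this ball.
- (c) For every $j$ and every $x\in B(y,t\ell_j)$, we have $|\chi_j(x)-\chi_j(y)|\le2\gamma(t)/N$.

Let $\mathcal R_J$ be the sum (2) restricted to $j\le J$. For $u,h\in L^p$ and fixed $x$, the function $\tau\mapsto\mathcal R_J(u+\tau h)(x)$ is Lipschitz on $[0,1]$. Almost everywhere, its derivative is

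$$T_1+T_2,\qquad T_1:=\sum_{j\le J}\chi_j\Delta_jh,\qquad T_2:=\sum_{j\le J}\dot\chi_j\,\Delta_j(u+\tau h).$$

All cutoffs are evaluated at $u+\tau h$. We bound both terms uniformly in $\tau$ and $J$, first for $p<\infty$.

**Step 2. Bound $T_1$.** Summation by parts gives $T_1=\sum_{j\le J}a_jP_jh$, where $a_j:=\chi_j-\chi_{j+1}$ for $j<J$ and $a_J:=\chi_J$. These weights are nonnegative and sum to at most one. By Hölder's inequality and Fubini's theorem,

$$\|T_1\|_{L^p}^p\le\|\varphi\|_{L^1}^{p-1}\int_{\mathbb T^d}|h(y)|^p\int_{\mathbb R^d}|\varphi(\zeta)|\sum_{j\le J}a_j(y+\ell_{j+1}\zeta)\,d\zeta\,dy.$$

Each $\chi_i$ occurs at most twice in the inner sum, at points of $B(y,|\zeta|\ell_i)$. Compare this sum with $\sum_ja_j(y)\le1$. Facts (a)–(c) give

$$\sum_{j\le J}a_j(y+\ell_{j+1}\zeta)\le1+\frac{8\gamma(|\zeta|)\big(1+\gamma(|\zeta|)\big)}N.$$

Since $\varphi$ is a Schwartz function, we conclude that

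$$\|T_1\|_{L^p}\le\big(\|\varphi\|_{L^1}+C/N\big)\|h\|_{L^p}.\tag{9}$$

**Step 3. Bound $T_2$.** Put $M_i:=(w_{\ell_i}*|h|^p)^{1/p}$. For $t\le\ell_i$, the inequality for $w$ in Step 1 gives $w_{\ell_i}*|\varphi_t|\le Cw_{\ell_i}$. Minkowski's and Hölder's inequalities then yield

$$r_i|\dot z_i|\le(w_{\ell_i}*|\Delta_ih|^p)^{1/p}\le CM_i.$$

Because $r_j/r_i=e^{-2N(j-i)}$, it follows that

$$r_j|\dot Z_j|\le C\sum_{k=0}^je^{-Nk}M_{j-k}.$$

Moreover, $|\dot\chi_j|\le2\cdot\mathbf 1_{\Omega_j}|\dot Z_j|/(NZ_j)$ and $|\Delta_j(u+\tau h)|\le r_j(1+e_j)$. Define $f_j:=(1+e_j)/Z_j$ on $\Omega_j$ and $f_j:=0$ elsewhere. Then

$$|T_2|\le\frac CN\sum_{k\ge0}e^{-Nk}\sum_{j=k}^Jf_jM_{j-k}.\tag{10}$$

The $f_j$ are supported on the disjoint sets $\Omega_j$. Hence

$$\Big\|\sum_{j=k}^Jf_jM_{j-k}\Big\|_{L^p}^p\le\|h\|_{L^p}^p\,\sup_y\sum_{j=k}^J\int_{\mathbb R^d}f_j(x)^p\,w_{\ell_{j-k}}(x-y)\,dx.\tag{11}$$

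Let $Q$ be a cube of side $\ell_j$. For $x\in Q$,

$$Z_j(x)^p\ge z_j(x)^p\ge\frac c{|Q|}\int_Qe_j^p.$$

Also $Z_j>1$ on $\Omega_j$. These two bounds give $\int_Qf_j^p\le C2^p|Q|$. Cover a ball by such cubes and use (b). For $t\ge1$, we obtain

$$\int_{B(y,t\ell_j)}f_j^p\le C2^p(t\ell_j)^d\,\mathbf 1\{j\in\mathcal J(y,t)\}.$$

Now $w(x)\le C\sum_{l\ge0}2^{-2dl}\mathbf 1\{|x|\le2^l\}$ and $\ell_{j-k}=b^k\ell_j$. So the sum on the right side of (11) is at most

$$C2^p\sum_{l\ge0}2^{-dl}\,|\mathcal J(y,2^lb^k)|.$$

Since $\log b=2N/s$, fact (a) gives $|\mathcal J(y,2^lb^k)|\le C(1+l+k)$. The last display is therefore at most $C2^p(1+k)$. Consequently, the right side of (10) has $L^p$ norm at most

$$\frac CN\sum_{k\ge0}e^{-k}(1+k)\|h\|_{L^p}\le\frac CN\|h\|_{L^p}.\tag{12}$$

**Step 4. Conclude the Lipschitz bound.** For $p=\infty$, the cutoffs are constant in $x$. Summation by parts gives $\|T_1\|_{L^\infty}\le\|\varphi\|_{L^1}\|h\|_{L^\infty}$. At most one index $j$ contributes to $T_2$, and for that index $1+e_j\le2Z_j$. Hence

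$$\|T_2\|_{L^\infty}\le\frac4Nr_j|\dot Z_j|\le\frac4N\sum_{k=0}^je^{-Nk}\|\Delta_{j-k}h\|_{L^\infty}\le\frac CN\|h\|_{L^\infty}.$$

For every $p$, integrate the pointwise bounds in $\tau$ and apply Minkowski's integral inequality. Using (9) and (12) when $p<\infty$, we obtain

$$\operatorname{Lip}(\mathcal R_J)\le1+\frac\eta2+\frac CN.$$

Fix $N\ge2C/\eta$. From now on, constants may also depend on $N$ and $p$.

**Step 5. Bound the range.** Choose a Schwartz function $\psi$ whose Fourier transform equals one on a centered ball containing the support of $\widehat\varphi$. Then $\Delta_ju=\psi_{\ell_{j+1}}*\Delta_ju$.

For $|\alpha|\le\lceil s\rceil$, we have $|\partial^\alpha\psi_{\ell_{j+1}}|\le C\ell_j^{-|\alpha|}w_{\ell_j}$. Jensen's inequality gives $w_{\ell_j}*e_j\le z_j\le Z_j$. Therefore

$$|\partial^\alpha\Delta_ju|\le C\ell_j^{s-|\alpha|}(1+Z_j).$$

Next, $|\partial^\alpha w|\le Cw$. By the chain rule, $|\partial^\alpha z_i|\le C\ell_i^{-|\alpha|}z_i$. Summing over $i\le j$ gives $|\partial^\alpha Z_j|\le C\ell_j^{-|\alpha|}Z_j$, and hence $|\partial^\alpha\chi_j|\le C\ell_j^{-|\alpha|}$.

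The cutoff $\chi_j$ and its derivatives vanish where $Z_j\ge e^N$. So $u_j:=\chi_j\Delta_ju$ satisfies

$$\|\partial^\alpha u_j\|_{L^\infty}\le C\ell_j^{s-|\alpha|}\qquad\text{for }|\alpha|\le\lceil s\rceil,\tag{13}$$

uniformly over $u\in L^p$.

Let $k:=\lfloor s\rfloor$. By (13), the series (2) converges in $C^k$. For $|\alpha|=k$,

$$|\partial^\alpha\mathcal Ru(x)-\partial^\alpha\mathcal Ru(y)|\le C\sum_j\min\big\{\ell_j^{s-k},\ \ell_j^{s-k-1}|x-y|\big\}\le C|x-y|^{s-k}.$$

Thus $\mathcal Ru\in\mathcal B_{\rho_0}$ for a fixed $\rho_0$. The Lipschitz bound of Step 4 passes to the limit $J\to\infty$.

Finally, let $u\in\mathcal B_1$. By (1), every $e_j$ vanishes, so every $\chi_j$ equals one. Hence $\mathcal Ru=\lim_jP_ju=u$. ∎

### C.3 Proof of Lemma 4.3

Let $x^1,\dots,x^n$ be the points of $k^{-1}\mathbb Z^d/\mathbb Z^d$. For a small constant $a>0$, put $t:=1/(ak)$, and let $\phi$ be the periodization of $\varphi_t$. Define

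$$(\mathcal Eu)_i:=(\varphi_t*u)(x^i),\qquad\mathcal Dz:=\frac1n\sum_iz_i\,\phi(\cdot-x^i).$$

We have $\|\phi\|_{L^1}\le1+\eta/2$ and

$$\sup_y\frac1n\sum_i|\phi(y-x^i)|\le\sup_y\,a^d\sum_{l\in\mathbb Z^d}|\varphi(y-al)|.$$

The right side is a Riemann sum that tends to $\|\varphi\|_{L^1}$, uniformly in $y$, as $a\to0$. It is therefore at most $1+\eta$ for small $a$. Schur's test bounds the norms of $\mathcal E$ and $\mathcal D$ by $1+\eta$ for every $p$.

For small $a$, both $\phi$ and $\varphi_t*u$ are trigonometric polynomials of degree less than $k/2$ in each variable. The grid then integrates products of their translates exactly, so $\mathcal D\mathcal Eu=\varphi_t*\varphi_t*u$. By (1), the error on $\mathcal B_1$ is at most $Ct^s\le Cn^{-s/d}$. ∎

### C.4 Proof of Lemma 4.4

In this proof, *polynomial* means bounded by $C(n/\delta)^C$. Write $u:=2\mathcal Dx$, so that $\|u\|_{L^\infty}\le4$.

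**Step 1. Reduce to point values.** The Fejér mean $\sigma_k$ is convolution with a probability density. It maps $\mathcal B_{\rho_0}$ into itself and has uniform error at most $Ck^{-\min(s,1/2)}$ on that ball. Choose a polynomial $k$ for which this error is at most $\delta/2$.

The decoder of $\Xi$ is the real trigonometric basis of degree at most $k$. Suppose that each coefficient of $\sigma_k\mathcal Ru$ is computed with error at most $c\delta k^{-d-s-1}$. Then

$$\|\Xi(x)-\sigma_k\mathcal Ru\|_{C^s}\le\delta/2,$$

which gives both conclusions of the lemma.

Since $\mathcal Ru\in\mathcal B_{\rho_0}$, Riemann sums on a grid of polynomial size give these coefficients to the required accuracy. It therefore suffices to compute $x\mapsto\mathcal Ru(y)$ for a fixed point $y$, with any prescribed inverse-polynomial error.

**Step 2. Compute one point value.** By (13), we may truncate (2) at an index $J$ for which $b^J$ is polynomial. For $j\le J$ and each point $y'$, the value $\Delta_ju(y')$ is linear in $x$. So a network computes $e_j(y')$ exactly.

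The functions $e_j$ have polynomial bounds and polynomial Lipschitz constants on $\mathbb T^d$. For $p<\infty$, the integral $(w_{\ell_j}*e_j^p)(y)$ is therefore approximated, to any inverse-polynomial accuracy, by a fixed convex combination of polynomially many values $e_j(y')^p$. For $p=\infty$, a maximum over the grid approximates $z_j$ in the same way.

The remaining computation consists of linear maps with polynomial norms and at most four nonlinear stages:

$$t\mapsto t_+^p,\qquad t\mapsto t_+^{1/p},\qquad t\mapsto\theta(N^{-1}\log t_+),\qquad(a,a')\mapsto aa'.$$

The product is a difference of two squares. Each of the resulting scalar functions is needed only on an interval of polynomial length. On that interval, it is Hölder continuous with a fixed exponent and a polynomial constant.

Piecewise linear interpolation with polynomially many knots thus implements each stage to any inverse-polynomial accuracy. The number of stages is fixed, so inverse-polynomial accuracy at every stage suffices for the output. The total size is polynomial. ∎
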